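# Robust Regression Models Overfit No More Than Empirical Loss Minimization on Elliptical Data

Claude

*Autonomous unpublished manuscript*

The type-$p$ robust and robust satisficing regression models of Sim, Zhao and Zhou (2021) leave the modeler to choose a norm, a convex feasible set, and a radius or a target. We ask how much a model can overfit when these choices are as poor as possible. For elliptical data, we give an exact answer at every sample size exceeding the number of features. For every $p\ge1$ and every positively homogeneous loss, the ratio of true loss to training loss is stochastically largest for unconstrained empirical loss minimization, and stochastically smallest for a model that ignores the data. For general losses, we bound the distribution of the true loss of a robust satisficing solution in terms of its target, and the bound is optimal up to one feature. In Gaussian least squares with $N$ features and $S$ samples, a normalized radius of $N/S+O(S^{-1/2})$ certifies the returned solution under every norm, whereas certifying all coefficient vectors can require $\sqrt{N/S}$. These results follow from a geometric inequality: on a randomly rotated convex body containing the origin, the minimizer of a convex function is stochastically no farther from the origin than that of a linear function.

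*Key words*: regression, regularization, robust optimization, robust satisficing, stochastic dominance

## 1. Introduction

Sim et al. (2021) propose type-$p$ robust regression models, together with robust satisficing counterparts in the sense of Long et al. (2023). They show that a satisficing solution with target $T$ and fragility $\kappa$ has true loss at most $T+\kappa r$, unless the empirical distribution lies at Wasserstein distance more than $r$ from the true one. That distance decays very slowly when there are many features (Fournier and Guillin 2015). Yet in their experiments, with only three samples per feature, targets between $1$ and $1.5$ times the least training loss work well across unrelated datasets. This suggests a question. Is there a limit on how far the true loss can exceed the training loss that holds for every norm, every feasible set and every signal? If so, which model reaches it?

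Several works improve on Wasserstein concentration. Blanchet et al. (2019), Wu et al. (2022), Gao (2023) and Azizian et al. (2023) justify radii that decay at the parametric rate, and Li et al. (2024, 2026) give generalization bounds for robust satisficing. Montiel Olea et al. (2022) treat $p$th-root regularization with convex penalties through a max-sliced Wasserstein distance. Zhou et al. (2021) bound the true squared loss under Gaussian design by the training loss and a Gaussian width. The finite sample bounds in this literature generally depend on the complexity of the model, and they control a whole class of coefficient vectors at once. They do not identify the worst case for the solution that a model returns.

The closest result we know is due to Bellec (2020), who estimates the out-of-sample error of penalized M-estimators with Gaussian features. For the square loss, his estimate shows that the ratio of true to training root mean squared error is close to $(1-\mathrm{df}/S)^{-1}$, where $\mathrm{df}\le N$ is the number of degrees of freedom. This gives a first-order version of our comparison for penalized least squares. It has an error of order $S^{-1/2}$, and it requires a smooth loss together with strong convexity or sparsity. It does allow more general noise than we do. Exact distributions are classical for unpenalized least squares (Breiman and Freedman 1983, Leeb 2008).

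In this paper, we show that for elliptical data the comparison has no error term. It holds at every confidence level, for every $p\ge1$, and for every convex penalty and constraint. It covers nonsmooth losses and needs only a finite $p$th moment. In form it resembles the theorem of Campi and Garatti (2008) on scenario programs, where one explicit distribution bounds the violation probability of every convex problem. The quantity and the proof here are different. Our proof uses blocking duality (Fulkerson 1971) and the change of variables behind the Kac–Rice and kinematic formulas (Azaïs and Wschebor 2009, Schneider and Weil 2008). The step we believe to be new is a monotonicity property along a ridge path in the dual space, which appears after each rotation is paired with a reflected one.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathcal B_t$ for the closed Euclidean ball of radius $t$ about the origin, and $d=N+1\ge2$. The support function of a compact convex set $\mathcal C$ is $h_{\mathcal C}(w)=\max_{x\in\mathcal C}w^\top x$. For almost every $w$, the maximizer is unique and equals $\nabla h_{\mathcal C}(w)$. We write $X\le_{\rm st}Y$ if $\mathbb P[X>t]\le\mathbb P[Y>t]$ for all $t$. An event that mentions the solution of a model includes the requirement that a solution exists.

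## 2. Robust regression and overfitting

We use the setting of Sim et al. (2021) with unbounded support, and omit the intercept until the end of this section. A data point $\tilde z=(\tilde x,\tilde y)\in\mathbb R^d$ has distribution $\mathbb P^*$. The empirical distribution of $S$ independent samples is $\hat{\mathbb P}$, and their joint law is $\mathbb P^S$. The coefficient vector $\bar\beta=(\beta,-1)$ lies in $\bar{\mathcal D}=\mathcal D\times\{-1\}$, where $\mathcal D$ is nonempty, closed and convex. Its training loss, true loss and *overfitting ratio* are

$$
\hat J(\bar\beta)=\Big(\mathbb E_{\hat{\mathbb P}}\big[\ell^p(\tilde z^\top\bar\beta)\big]\Big)^{1/p},\qquad
J(\bar\beta)=\Big(\mathbb E_{\mathbb P^*}\big[\ell^p(\tilde z^\top\bar\beta)\big]\Big)^{1/p},\qquad
\Gamma(\bar\beta)=\frac{J(\bar\beta)}{\hat J(\bar\beta)}.
$$

**Definition 1 (loss function).** The loss $\ell:\mathbb R\to\mathbb R_+$ is convex, has Lipschitz constant $L$, and vanishes exactly at zero. It is *homogeneous* if $\ell(tw)=t\ell(w)$ for all $t\ge0$.

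The absolute deviation and the pinball loss with parameter in $(0,1)$ are homogeneous. Their powers give least squares, $L^p$, quantile and expectile regression. The Huber loss is admissible but not homogeneous.

By Theorems 3 and 5 of Sim et al. (2021), the type-$p$ robust model with radius $r$ is

$$
\bar Z_r=\min_{\bar\beta\in\bar{\mathcal D}}\ \hat J(\bar\beta)+Lr\|\bar\beta\|_*,\tag{1}
$$

and the type-$p$ robust satisficing model with target $T>0$ is

$$
K_T=\min\big\{L\|\bar\beta\|_*\ :\ \hat J(\bar\beta)\le T,\ \bar\beta\in\bar{\mathcal D}\big\}.\tag{2}
$$

Here $\|\cdot\|_*$ is dual to the transport norm. We write $Z_0$ for the least training loss on $\bar{\mathcal D}$. The following assumption is in force throughout.

**Assumption 1 (elliptical data).** We have $S>N$ and $\tilde z=\Lambda^\top\tilde\xi$, where $\Lambda$ is invertible. The law of $\tilde\xi$ is invariant under orthogonal maps, has no atom at the origin, and has a finite $p$th moment.

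Centered Gaussian and multivariate Student distributions are examples. The unknown matrix $\Lambda$ encodes the correlations, the regression coefficients and the noise level. In the coordinates $u=\Lambda\bar\beta$, we have $\hat J(\bar\beta)=f(u)$ and $J(\bar\beta)=g(|u|)$, where

$$
f(u)=\Big(\frac1S\sum_{i=1}^S\ell^p(\hat\xi_i^\top u)\Big)^{1/p},\qquad g(t)=\Big(\mathbb E\big[\ell^p(t\,e_1^\top\tilde\xi)\big]\Big)^{1/p}.
$$

The function $g$ is continuous and strictly increasing. The samples span $\mathbb R^d$ almost surely. Hence $\mathcal C_T=\{u:f(u)\le T\}$ is a compact convex set with the origin in its interior, and its law is invariant under orthogonal maps.

### Linear objectives are extremal

Problem (2) minimizes a fixed convex function over $\mathcal C_T$, and the true loss increases with the distance of the minimizer from the origin. The next result identifies the objective that makes this distance largest.

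**THEOREM 1.** *Let $\mathcal C\subset\mathbb R^d$ be a compact convex set containing the origin. Let $\tilde O$ be a uniformly distributed orthogonal matrix and $\tilde\theta$ a uniformly distributed unit vector. Suppose $\Omega:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ has closed convex sublevel sets. Then, for all $t\ge0$,*

$$
\mathbb P\Big[\min_{\tilde O\mathcal C}\Omega<\min_{\tilde O\mathcal C\cap\mathcal B_t}\Omega\Big]\le\mathbb P\big[|\nabla h_{\mathcal C}(\tilde\theta)|>t\big].
$$

*Equality holds when $\Omega$ is a nonzero linear function.*

The event on the left says that every minimizer lies outside $\mathcal B_t$. No symmetry is required of $\mathcal C$ or $\Omega$.

The theorem leads to the following benchmarks. For $j\in\{0,\dots,N\}$, let

$$
u^{j,T}=\arg\max\big\{u_1:\ u\in\mathcal C_T,\ u_i=0\text{ for }i>j+1\big\},\qquad M_j(T)=g(|u^{j,T}|).
$$

The maximizer is almost surely unique by invariance. The law of $M_j(T)$ does not involve $\Lambda$, the norm or $\mathcal D$, so it can be simulated from the law of $\tilde\xi$.

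For a homogeneous loss, $M_j(T)=T\,\Gamma_j$ with $\Gamma_j:=M_j(1)$. The variable $\Gamma_0=g(1)/f(e_1)$ is distributed as the overfitting ratio of any fixed coefficient vector. We show in the appendix that $\Gamma_N$ is distributed as the overfitting ratio of unconstrained empirical loss minimization.

### Convex learning models

**Definition 2 (convex learning model).** A convex learning model is a problem $\min_{\bar\beta}F(\bar\beta,\hat J(\bar\beta))$. The function $F:\mathbb R^d\times\mathbb R_+\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous, convex and nondecreasing in its last argument. It is infinite unless $\bar\beta_d=-1$, and it does not depend on the sample. If a finite minimum is attained, the *solution* $\hat\beta$ is the minimizer of least Euclidean norm.

Problems (1) and (2) are convex learning models. So are LASSO, ridge regression, and their analogues with any closed convex penalty and constraint.

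**THEOREM 2.** *Suppose the loss is homogeneous. For every convex learning model and all $q>0$,*

$$
\mathbb P^S\big[\Gamma(\hat\beta)>q\big]\le\mathbb P[\Gamma_N>q],\qquad
\mathbb P^S\big[\Gamma(\hat\beta)<q\big]\le\mathbb P[\Gamma_0<q].
$$

*In particular, the solution of Problem (1) satisfies*

$$
\Gamma_0\ \le_{\rm st}\ \Gamma(\hat\beta)\ \le_{\rm st}\ \Gamma_N
$$

*for every norm, radius and feasible set. The upper bound is attained when $r=0$ and $\mathcal D=\mathbb R^N$. The lower bound is attained when $\mathcal D$ is a singleton.*

Thus, if $q_\delta$ is the $(1-\delta)$-quantile of $\Gamma_N$, then $q_\delta\hat J(\hat\beta)$ is an upper confidence bound on the true loss for every convex learning model. No smaller multiplier has this property. A poor regularizer can increase the true loss, but it cannot make the training loss more misleading than it is without regularization.

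The theorem also tells us when the robust optimal value covers the true loss. Let $\varsigma=\max_{\bar\beta\ne0}J(\bar\beta)/(L\|\bar\beta\|_*)$, which is the scale of the data in the transport norm.

**COROLLARY 1.** *For a homogeneous loss, the solution of Problem (1) satisfies*

$$
\mathbb P^S\big[J(\hat\beta)>\bar Z_r\big]\le\mathbb P\big[1-1/\Gamma_N>r/\varsigma\big].
$$

### Scope of the assumptions

Some restriction on the distribution is necessary. Consider least squares with $\tilde z=(0,1)$ with probability $1-\epsilon$ and $\tilde z=(1/\epsilon,0)$ otherwise. With probability $(1-\epsilon)^S$, only the first point is sampled. The unconstrained solution then has ratio below one, while the constraint $\beta\ge1$ gives a ratio of at least $\epsilon^{-1/2}$. We will see in Section 4 that convexity is also necessary.

For Gaussian data with unknown mean and $S>N+1$, Theorem 2 extends to an intercept fitted by centering the samples, which is the optimal intercept in least squares. The proof uses only the invariance of the law of $f$, and centering preserves it. The standardized sample mean is independent of the centered data, and its component along $\Lambda\hat\beta$ is $\mathcal N(0,1/S)$. Fitting the intercept therefore multiplies each ratio by an independent factor whose law is the same for every model. This preserves the stochastic order.

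## 3. Robust satisficing regression

For Problem (2), we do not need homogeneity. Let $\hat\beta_T$ denote its solution.

**THEOREM 3.** *The following statements hold for every loss function, every $p\ge1$ and every $T>0$.*

1. *For every norm, feasible set and matrix $\Lambda$,*
$$
\mathbb P^S\big[J(\hat\beta_T)>q\big]\le\mathbb P\big[M_N(T)>q\big]\qquad\forall q\ge0.
$$
2. *Let $\|\cdot\|_*$ be the $\ell_1$-norm and $\mathcal D=\mathbb R^N$. There is a sequence of matrices $\Lambda$ along which Problem (2) is feasible with probability tending to one and $J(\hat\beta_T)$ converges in distribution to $M_{N-1}(T)$.*

Hence a guarantee that is uniform over instances can improve on the first part by at most one feature. The nearly extremal instance is the $\ell_1$ model applied to a strong, dense signal.

Unlike Theorem 6 of Sim et al. (2021), this bound does not involve the fragility $\kappa=K_T$. Fragility is needed only for a shift away from $\mathbb P^*$. Indeed, let $m_\delta$ be the $(1-\delta)$-quantile of $M_N(T)$. By Theorem 3 and Minkowski's inequality, outside an event of probability $\delta$ the solution satisfies

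$$
\Big(\mathbb E_{\mathbb P}\big[\ell^p(\tilde z^\top\hat\beta_T)\big]\Big)^{1/p}\le m_\delta+\kappa\,\Delta_p(\mathbb P,\mathbb P^*)\qquad\forall\,\mathbb P,
$$

where $\Delta_p$ is the type-$p$ Wasserstein distance.

## 4. Gaussian least squares

We now take $\ell(w)=|w|$, $p=2$ and $\tilde\xi\sim\mathcal N(0,I)$. The benchmarks have the classical distributions

$$
\Gamma_0^2\sim\frac S{\chi^2_S},\qquad
\Gamma_N^2\sim\frac S{\chi^2_{S-N}}\Big(1+\frac{\chi^2_N}{\chi^2_{S-N+1}}\Big),\tag{3}
$$

with independent chi-squared variables. For instance, if $S>N+2$, the solution of Problem (1) satisfies the sharp inequality

$$
\mathbb E\big[\Gamma(\hat\beta)^2\big]\le\frac{S(S-1)}{(S-N-1)(S-N-2)}.
$$

Suppose $N/S\to\gamma\in(0,1)$. Then $\Gamma_N\to1/(1-\gamma)$ in probability. On the other hand, the extreme singular values of the data matrix satisfy

$$
\min_{|u|=1}f(u)\to1-\sqrt\gamma,\qquad\max_{|u|=1}f(u)\to1+\sqrt\gamma\tag{4}
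$$

(Bai and Yin 1993). An inequality $J\le q\hat J$ for all coefficient vectors therefore needs $q\ge1/(1-\sqrt\gamma)$ in the limit. With three samples per feature, this factor is about $2.37$, against $1.5$ from Theorem 2.

Nonconvex models can approach the larger factor. If $\Lambda=I$ and $\mathcal D$ is a very large sphere about the origin, then $J$ is constant on $\bar{\mathcal D}$, and minimizing $\hat J$ selects the least singular direction of the features.

### Size of the radius

**THEOREM 4.** *The following statements hold for Problem (1).*

1. *For every norm, feasible set and matrix $\Lambda$, we have $J(\hat\beta)\le\bar Z_r$ with probability at least $1-\delta$, provided that*
$$
\frac r\varsigma\ \ge\ \frac NS+\frac{3\big(1+\sqrt{2\log(3/\delta)}\big)}{\sqrt S}.
$$
2. *Suppose $S\to\infty$, $N/S\to\gamma\in(0,1)$ and $0\le r<\gamma$. There are instances with $\varsigma=1$ for which $J(\hat\beta)>\bar Z_r$ with probability tending to one.*

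For comparison, take $\Lambda=I$, $\mathcal D=\mathbb R^N$ and the Euclidean norm, so that $\varsigma=1$. By (4), the objective of Problem (1) dominates the true loss at every $\bar\beta$ only if $r\ge\sqrt\gamma-o(1)$. The same restriction applies to any radius chosen so that a Wasserstein or max-sliced Wasserstein ball contains $\mathbb P^*$. At the returned solution, the radius $\gamma+o(1)$ suffices.

### Relative targets

Sim et al. (2021) set $T=\rho Z_0$ and choose $\rho\in[1,2]$ by cross-validation. Such a target depends on the sample, so we need a statement that is uniform in $T$.

**THEOREM 5.** *Let $N\to\infty$ with $S/N\to s\in(1,\infty)$, and let the norm, $\mathcal D$ and $\Lambda$ vary arbitrarily with $N$. For fixed $\bar\rho\ge1$ and $\epsilon>0$, with probability tending to one,*

$$
1-\epsilon\le\Gamma(\hat\beta_T)\le\frac s{s-1}+\epsilon\qquad\forall\,T\in[Z_0,\bar\rho Z_0].
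$$

When $\mathcal D=\mathbb R^N$, ordinary least squares has true loss $(1+o(1))Z_0\,s/(s-1)$. A binding target $\rho Z_0$ gives true loss at least $(1-o(1))\rho Z_0$. Hence a binding relative target in $[1,\bar\rho]$ can improve on ordinary least squares only if

$$
1\le\rho\le\frac s{s-1}+o(1),
$$

whatever the norm and the signal. The endpoint is approached under the $\ell_1$- or $\ell_2$-norm when $\beta=0$ is slightly better than ordinary least squares.

For $s=3$, this interval is $[1,1.5]$, the range that Sim et al. (2021) report for their experiments with $s=3$. Their datasets are not Gaussian, so the agreement is only suggestive.

## 5. Conclusion

For elliptical data and homogeneous losses, we have determined the largest and the smallest distribution that the overfitting ratio of a convex learning model can have. The same comparison gives a nearly optimal finite sample guarantee for robust satisficing with general losses. In Gaussian least squares, it gives sharp asymptotic thresholds for the radius and the relative target.

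The exact results require $S>N$, unbounded support sets, and a radius or target fixed before sampling. We treat sample-dependent targets only asymptotically and only for Gaussian least squares, and we do not treat classification. We do not know whether Theorem 1 remains true when the body does not contain the origin.

## A. Proof of Results

We need two lemmas for Theorem 1. We write $\operatorname{adj}$ for the adjugate of a matrix.

**LEMMA 1.** *Let $P\succeq0$ and $H\succ0$ be symmetric operators on a Euclidean space. Let $v\ne0$, and let $R$ fix $v$ and equal $-I$ on $v^\perp$. Put $b(P)=v^\top P\operatorname{adj}(H+P)v$. Then $b(P)+b(RPR)\ge0$.*

*Proof of Lemma 1.* After scaling, take $v$ to be the first vector of an orthonormal basis, and write

$$
P=\begin{pmatrix}\pi&m^\top\\ m&P'\end{pmatrix},\qquad H=\begin{pmatrix}*&n^\top\\ n&H'\end{pmatrix},\qquad Q=P'+H'\succ0.
$$

The first column of $\operatorname{adj}(H+P)$ is $\det Q\cdot(1,-Q^{-1}(m+n))$. Hence

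$$
b(P)=\det Q\cdot\big(\pi-m^\top Q^{-1}m-m^\top Q^{-1}n\big).
$$

Replacing $P$ by $RPR$ changes only the sign of $m$. The sum is therefore $2\det Q\cdot(\pi-m^\top Q^{-1}m)$. The last factor is a Schur complement of the positive semidefinite matrix $P+\operatorname{diag}(0,H')$, so it is nonnegative. □

**LEMMA 2.** *Let $h$ be the support function of a compact convex set with the origin in its interior, and suppose $h$ is smooth away from the origin. Put $h_O(w)=h(O^\top w)$. Let $\Phi$ be smooth and strongly convex with $\nabla\Phi(0)\ne0$, and let $w_0(O)$ minimize $\Phi$ over $\{h_O\le1\}$. Then*

$$
|\nabla h_{\tilde O}(w_0(\tilde O))|\ \le_{\rm st}\ |\nabla h(\tilde\theta)|.
$$

*Proof of Lemma 2.* For $\mu\ge0$, let $\Phi_\mu(w)=\Phi(w)+\mu|w|^2/2$. Let $c_\mu$ be its unconstrained minimizer, and let $w_\mu=w_\mu(O)$ be its minimizer over $\{h_O\le1\}$. Both are nonzero, because the origin is an interior feasible point with $\nabla\Phi_\mu(0)\ne0$. Fix a nondecreasing $C^1$ function $\varphi$ and define

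$$
\psi(\mu,O)=\varphi\big(|\nabla h_O(w_\mu)|^2/2\big).
$$

We have $|c_\mu|\le|\nabla\Phi(0)|/\mu$. For large $\mu$, therefore, $w_\mu=c_\mu$ for every $O$. Since $\nabla h$ is homogeneous of degree zero, $|\nabla h_{\tilde O}(w_\mu)|$ is then distributed as $|\nabla h(\tilde\theta)|$. It thus suffices to show that $\mathbb E[\psi(\mu,\tilde O)]$ is nondecreasing in $\mu$.

The minimizer $w_\mu(O)$ is continuous in $(\mu,O)$ and uniformly bounded. If $\Phi$ is $\epsilon$-strongly convex, adding the optimality inequalities at $\mu$ and $\mu'$ gives

$$
\epsilon|w_\mu-w_{\mu'}|\le|\mu-\mu'|\,|w_{\mu'}|.
$$

On bounded intervals of $\mu$, compactness keeps $w_\mu$ away from the origin, so $\psi$ is Lipschitz in $\mu$ uniformly in $O$. By Fubini's theorem, it is enough to prove that $\mathbb E[\partial_\mu\psi]\ge0$ for almost every $\mu$.

At a point $w\ne0$, write $x=\nabla h_O(w)$ and $A=\nabla^2h_O(w)\succeq0$. Homogeneity gives $x^\top w=h_O(w)>0$ and $Aw=0$. If $R$ is a symmetric orthogonal matrix with $Rw=w$, then replacing $O$ by $RO$ has the effect

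$$
\big(h_O(w),\,x,\,A\big)\ \longmapsto\ \big(h_O(w),\,Rx,\,RAR\big).\tag{5}
$$

*The inactive case.* Consider the event $\{h_O(c_\mu)\le1\}$, on which $w_\mu=c_\mu$. The path $c_\mu$ is smooth, and two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence, for almost every $(\mu,O)$ in this event,

$$
\partial_\mu\psi=\varphi'(|x|^2/2)\,(Ax)^\top\dot c_\mu,
$$

with $x$ and $A$ evaluated at $c_\mu$. Let $R$ fix $c_\mu$ and equal $-I$ on $c_\mu^\perp$. Since $Ax\perp c_\mu$, the substitution (5) preserves the event and changes the sign of this expression. The inactive event therefore contributes zero to $\mathbb E[\partial_\mu\psi]$.

*The active case.* On the event $\{h_O(c_\mu)>1\}$, there is $\lambda>0$ such that $(w_\mu,\lambda)$ is a zero of

$$
G_O(w,\lambda)=\big(\nabla\Phi_\mu(w)+\lambda\nabla h_O(w),\ h_O(w)-1\big).
$$

We regard $G_O$ as a map on $\mathcal U=\{(w,\lambda):w\notin\{0,c_\mu\},\ \lambda>0\}$. It has a zero in $\mathcal U$ exactly on the active event.

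Let $H=\nabla^2\Phi_\mu(w)$, and use a subscript for the compression of an operator to a subspace. Then

$$
DG_O=\begin{pmatrix}H+\lambda A&x\\ x^\top&0\end{pmatrix},\qquad
|\det DG_O|=|x|^2\det\big(H_{x^\perp}+\lambda A_{x^\perp}\big)>0.\tag{6}
$$

The map $G_O$ is also injective. Indeed, $G_O(w,\lambda)=(y,y_0)$ implies that $w$ is the unique minimizer of $\Phi_\mu(w)-y^\top w$ over $\{h_O\le1+y_0\}$, and $w$ determines $\lambda$. Thus $G_O$ is a diffeomorphism from $\mathcal U$ onto an open set.

For $(w,\lambda)\in\mathcal U$, let $\mathcal V=\nabla\Phi_\mu(w)^\perp$ and let $v$ be the projection of $w$ onto $\mathcal V$. Neither depends on $O$. At a zero of $G_O$, we have $\mathcal V=x^\perp$ and $v=w-x/|x|^2$, so that $Ax=-|x|^2Av$. The implicit function theorem gives $\dot w_\mu\in\mathcal V$ and $(H_{\mathcal V}+\lambda A_{\mathcal V})\dot w_\mu=-v$. Consequently,

$$
\partial_\mu\psi=\varphi'(|x|^2/2)\,x^\top A\dot w_\mu
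=\varphi'(|x|^2/2)\,|x|^2\,v^\top A_{\mathcal V}\big(H_{\mathcal V}+\lambda A_{\mathcal V}\big)^{-1}v.\tag{7}
$$

This can be negative for an individual $O$. To average it, fix $\mu$ and define, for every $O$ and every $(w,\lambda)\in\mathcal U$,

$$
\Psi_O(w,\lambda)=\varphi'(|x|^2/2)\,|x|^4\,v^\top A_{\mathcal V}\operatorname{adj}\big(H_{\mathcal V}+\lambda A_{\mathcal V}\big)v.
$$

This function is jointly continuous. By (6) and (7), $\partial_\mu\psi=\Psi_O/|\det DG_O|$ at the zero of $G_O$.

Let $k_\eta$ be a nonnegative radial mollifier on $\mathbb R^{d+1}$. Fix $(w,\lambda)\in\mathcal U$. Let $R$ be the identity on the span of $w$ and $\nabla\Phi_\mu(w)$, and $-I$ on its orthogonal complement. By (5), $|G_{RO}(w,\lambda)|=|G_O(w,\lambda)|$.

If $v=0$, then $\Psi_O(w,\lambda)=0$. Otherwise, $R$ acts on $\mathcal V$ as the reflection in Lemma 1. That lemma, with $P=\lambda A_{\mathcal V}$, gives $\Psi_O(w,\lambda)+\Psi_{RO}(w,\lambda)\ge0$. Since $R$ does not depend on $O$, the matrices $R\tilde O$ and $\tilde O$ have the same law, and so

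$$
\mathbb E\big[\Psi_{\tilde O}(w,\lambda)\,k_\eta\big(G_{\tilde O}(w,\lambda)\big)\big]\ge0.
$$

Multiply by a continuous cutoff $\chi:\mathcal U\to[0,1]$ of compact support and integrate over $\mathcal U$. Fubini's theorem and the change of variables $\zeta=G_O(w,\lambda)$ yield

$$
\mathbb E\left[\int_{G_{\tilde O}(\mathcal U)}\frac{\chi\,\Psi_{\tilde O}}{|\det DG_{\tilde O}|}\big(G_{\tilde O}^{-1}(\zeta)\big)\,k_\eta(\zeta)\,d\zeta\right]\ge0.
$$

The function multiplying $k_\eta$, extended by zero, is continuous on $\mathbb R^{d+1}$. By compactness, it is bounded uniformly in $O$. As $\eta\to0$, the inner integral tends to the value of this function at the origin. That value is $\chi(w_\mu,\lambda)\,\partial_\mu\psi$ on the active event and zero otherwise.

We apply dominated convergence, first as $\eta\to0$ and then as $\chi\uparrow1$, recalling that $\partial_\mu\psi$ is bounded. The active event thus contributes a nonnegative amount to $\mathbb E[\partial_\mu\psi]$. □

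*Proof of Theorem 1.* We first reduce to finitely many sublevel sets. By compactness, the event in the theorem is the union, over rational $c$ and rational $t'>t$, of the events that $\{\Omega\le c\}$ meets $O\mathcal C$ and misses $O\mathcal C\cap\mathcal B_{t'}$. Sublevel sets that are empty or contain the origin contribute nothing.

Fix $t'>t$ and nonempty closed convex sets $\mathcal K_1\supseteq\dots\supseteq\mathcal K_m$ that do not contain the origin. Let $\mathcal E$ be the event that some $\mathcal K_i$ meets $O\mathcal C$ and misses $O\mathcal C\cap\mathcal B_{t'}$. By monotone convergence, it suffices to prove that

$$
\mathbb P[\mathcal E]\le\mathbb P\big[|\nabla h_{\mathcal C}(\tilde\theta)|\ge t'\big].\tag{8}
$$

Next we smooth the body. There are convex bodies $\mathcal C^j\to\mathcal C$ whose support functions are smooth away from the origin (Schneider 2014, Section 3.4). After adding small balls, we may assume that each contains $\mathcal C$ in its interior. Let $\mathcal E_j$ be the event that some $\mathcal K_i$ meets the interior of $O\mathcal C^j$ and misses $O\mathcal C^j\cap\mathcal B_{t'}$.

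By compactness, $\mathcal E\subseteq\liminf_j\mathcal E_j$. Also, $\nabla h_{\mathcal C^j}\to\nabla h_{\mathcal C}$ wherever $h_{\mathcal C}$ is differentiable. By Fatou's lemma, (8) will follow from

$$
\mathbb P[\mathcal E_j]\le\mathbb P\big[|\nabla h_{\mathcal C^j}(\tilde\theta)|>t'\big].\tag{9}
$$

Fix $j$ and write $h=h_{\mathcal C^j}$. Define the blockers

$$
\mathcal L_i=\{w:\ w^\top y\ge1\ \ \forall y\in\mathcal K_i\},\qquad\mathcal L_1\subseteq\dots\subseteq\mathcal L_m.
$$

They are closed, convex and nonempty, and they do not contain the origin. They have the property

$$
x^\top w\ge1\quad\forall w\in\mathcal L_i\qquad\Longrightarrow\qquad[0,x]\cap\mathcal K_i\ne\emptyset.\tag{10}
$$

Indeed, if the segment missed $\mathcal K_i$, strict separation would give $w\in\mathcal L_i$ with $x^\top w<1$.

We now construct a convex function whose sublevel sets approximate the blockers (cf. Fenchel 1953). Take an integer $k$ so large that $\mathcal L_1\cap\mathcal B_k\ne\emptyset$ and $\operatorname{dist}(0,\mathcal L_m)\ge1/k$. For $b>1$, consider the convex Lipschitz function

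$$
w\ \longmapsto\ \sum_{l=1}^m b^l\operatorname{dist}(w,\mathcal L_l\cap\mathcal B_k).
$$

It is at most $2k\sum_{l<i}b^l$ on $\mathcal L_i\cap\mathcal B_k$, and at least $b^i/k$ wherever $\operatorname{dist}(w,\mathcal L_i)\ge1/k$. For large $b$, the second bound exceeds the first for every $i$. After mollifying and adding a small multiple of $|w|^2$, we obtain a smooth, strongly convex function $\Phi^k$ such that, for every $i$,

$$
\Phi^k(w')<\Phi^k(w)\qquad\text{whenever }w'\in\mathcal L_i\cap\mathcal B_k\text{ and }\operatorname{dist}(w,\mathcal L_i)\ge1/k.\tag{11}
$$

Taking $w=0$ shows that $\nabla\Phi^k(0)\ne0$. Let $w^k$ minimize $\Phi^k$ over $\{h_O\le1\}$, and put $x^k=\nabla h_O(w^k)\in O\mathcal C^j$.

Suppose $O\in\mathcal E_j$, with corresponding index $i$. Choose $y\in\mathcal K_i$ in the interior of $O\mathcal C^j$. Every $w\in\mathcal L_i$ satisfies $h_O(w)>w^\top y\ge1$. Hence the compact set $\{h_O\le1\}$ is at positive distance from $\mathcal L_i$, and (11) applies to $w=w^k$ for all large $k$.

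In particular, $w^k$ is not the unconstrained minimizer. Thus $\nabla\Phi^k(w^k)=-\lambda x^k$ for some $\lambda>0$, and $(x^k)^\top w^k=1$. By convexity and (11),

$$
0>\nabla\Phi^k(w^k)^\top(w'-w^k)=\lambda\big(1-(x^k)^\top w'\big)\qquad\forall w'\in\mathcal L_i\cap\mathcal B_k.
$$

Every cluster point $x$ of $(x^k)$ therefore satisfies the hypothesis of (10). The segment $[0,x]$ lies in $O\mathcal C^j$, so its point in $\mathcal K_i$ has norm greater than $t'$. It follows that $|x|>t'$. Since $(x^k)$ is bounded, $|x^k|>t'$ for all large $k$.

Fatou's lemma and Lemma 2 now give

$$
\mathbb P[\mathcal E_j]\le\liminf_{k\to\infty}\mathbb P\big[|x^k|>t'\big]\le\mathbb P\big[|\nabla h(\tilde\theta)|>t'\big],
$$

which is (9). Finally, if $\Omega(x)=-a^\top x$ with $a\ne0$, the minimizer is almost surely $\tilde O\nabla h_{\mathcal C}(\tilde O^\top a)$, and equality holds. □

We will use Theorem 1 in the following form. Apply it conditionally on $\mathcal C_T$ with an independent $\tilde O$, and recall that $\tilde O\mathcal C_T$ has the law of $\mathcal C_T$. For every fixed $\Omega$ as in the theorem,

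$$
\mathbb P^S\big[\Omega\text{ has a unique minimizer on }\mathcal C_T\text{, and its norm exceeds }t\big]\le\mathbb P\big[|u^{N,T}|>t\big].\tag{12}
$$

*Proof of Theorem 2.* For $\epsilon>0$, let $F_\epsilon(\bar\beta,\tau)=F(\bar\beta,\tau)+\epsilon|\bar\beta|^2+\epsilon^2\tau$. Its sublevel sets are compact, because $F(\bar\beta,\tau)\ge F(\bar\beta,0)$ and $F(\cdot,0)$ has an affine minorant.

Whenever $\hat\beta$ exists, the model defined by $F_\epsilon$ has a unique minimizer $\beta_\epsilon$. Comparing objective values shows that $|\beta_\epsilon|^2\le|\hat\beta|^2+\epsilon\hat J(\hat\beta)$, and that $\beta_\epsilon$ is $O(\epsilon)$-optimal in the original model. Hence $\beta_\epsilon\to\hat\beta$ as $\epsilon\to0$. By Fatou's lemma, it suffices to prove both inequalities for $\beta_\epsilon$.

Let $a=-\Lambda^{-\top}e_d$, so that $\bar\beta_d=-1$ reads $a^\top u=1$. The perspective map $(\bar\beta,\tau)\mapsto x=\Lambda\bar\beta/\tau$ is a homeomorphism from $\{\bar\beta_d=-1,\ \tau>0\}$ onto $\{a^\top x>0\}$, and it preserves convex sets. Define $\Omega(x)=F_\epsilon(\bar\beta,\tau)$ on this half-space and $\Omega=+\infty$ elsewhere. The sublevel sets of $\Omega$ are convex. They are also closed, because $a^\top x=1/\tau$ is bounded away from zero on each of them.

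By homogeneity, $\hat J(\bar\beta)\le\tau$ if and only if $x\in\mathcal C_1$. Since $F_\epsilon$ is strictly increasing in $\tau$ where it is finite, $x_\epsilon=\Lambda\beta_\epsilon/\hat J(\beta_\epsilon)$ is the unique minimizer of $\Omega$ on $\mathcal C_1$. Moreover, $\Gamma(\beta_\epsilon)=g(1)|x_\epsilon|$. The first inequality follows from (12) with $T=1$ and $t=q/g(1)$.

For the second inequality, keep this value of $t$. We may assume that $\Omega$ is finite somewhere on $\mathcal B_t$, since otherwise the event is empty. Fix a minimizer $y$ of $\Omega$ on $\mathcal B_t$; it does not depend on the sample. If $\Omega(x)<\infty$ and $\lambda>1$, then $\Omega(\lambda x)<\Omega(x)$. Hence $|y|=t$, and $|x_\epsilon|<t$ implies $\Omega(y)<\Omega(x_\epsilon)$. In that case $y\notin\mathcal C_1$, which means that $g(|y|)/f(y)<q$. By invariance, this last event has probability $\mathbb P[\Gamma_0<q]$.

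It remains to check that the bounds are attained. A point $u$ minimizes $f$ subject to $a^\top u=1$ exactly when $u/f(u)$ maximizes $a^\top x$ over $\mathcal C_1$. By invariance, unconstrained empirical loss minimization has its ratio distributed as $\Gamma_N$. The ratio of a fixed coefficient vector is distributed as $\Gamma_0$. □

*Proof of Corollary 1.* We have $\bar Z_r\ge\hat J(\hat\beta)+(r/\varsigma)J(\hat\beta)$. Thus $J(\hat\beta)>\bar Z_r$ implies $1-1/\Gamma(\hat\beta)>r/\varsigma$, and Theorem 2 applies. □

*Proof of Theorem 3.* For the first part, let $\Omega(u)=\|\Lambda^{-1}u\|_*+\epsilon|\Lambda^{-1}u|^2$ on $\Lambda\bar{\mathcal D}$, and $\Omega=+\infty$ elsewhere. When Problem (2) is feasible, $\Omega$ has a unique minimizer on $\mathcal C_T$. As in the proof of Theorem 2, it converges to $\Lambda\hat\beta_T$ as $\epsilon\to0$. The claim follows from (12), Fatou's lemma and the monotonicity of $g$.

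For the second part, let $\tilde x$ consist of the first $N$ coordinates of $\tilde\xi$, and let $\tilde y=k\mathbf 1^\top\tilde x-e_d^\top\tilde\xi/k$. Then $u=(b,1/k)$ with $b=\beta-k\mathbf 1$.

Fix the samples of $\tilde\xi$ and let $k\to\infty$. Since $\mathcal C_T$ is compact and has the origin in its interior, the feasible sets $\{b:(b,1/k)\in\mathcal C_T\}$ are eventually nonempty and converge to $\{b:(b,0)\in\mathcal C_T\}$. For large $k$, all feasible $\beta$ are positive, so $\|\bar\beta\|_1=\mathbf 1^\top b+kN+1$.

The solutions therefore converge to the almost surely unique minimizer of $\mathbf 1^\top b$ on the limiting set. By invariance, its norm is distributed as $|u^{N-1,T}|$. □

*Proof of Theorem 4.* We first recall why (3) holds. The formula for $\Gamma_0$ is immediate. For $\Gamma_N$, take $\Lambda=I$ and let $X$ be the $S\times N$ feature matrix. The residual sum of squares of ordinary least squares is $\chi^2_{S-N}$, independently of $X$ and of the fitted vector $b$. We can write $b=(X^\top X)^{-1/2}\zeta$, where $\zeta$ is standard normal and independent of $X$. For each unit vector $\theta$, the variable $1/(\theta^\top(X^\top X)^{-1}\theta)$ is $\chi^2_{S-N+1}$. Hence

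$$
\hat J^2\sim\frac{\chi^2_{S-N}}S,\qquad J^2=1+|b|^2\sim1+\frac{\chi_N^2}{\chi^2_{S-N+1}},\tag{13}
$$

and the two are independent.

For the first part, (3) gives

$$
\frac1{\Gamma_N}\sim\frac{\chi_{S-N}\,\chi_{S-N+1}}{\sqrt S\,\chi_{S+1}},\qquad\text{where }\chi_{S+1}^2=\chi_{S-N+1}^2+\chi_N^2.
$$

We have $\sqrt{n-1}\le\mathbb E[\chi_n]\le\sqrt n$. By Gaussian concentration, each one-sided deviation of $\chi_n$ from its mean by more than $\tau$ has probability at most $e^{-\tau^2/2}$. Put $\tau=\sqrt{2\log(3/\delta)}$ and $\eta=(1+\tau)/\sqrt S$. With probability at least $1-\delta$,

$$
\frac1{\Gamma_N}\ge\frac{\big((\sqrt{1-N/S}-\eta)^+\big)^2}{1+\eta}\ge1-\frac NS-3\eta.
$$

The claim follows from Corollary 1.

For the second part, choose $m>(1-\gamma)^{-1/2}$ with $rm<\gamma(1-\gamma)^{-1/2}$. Take $\Lambda=I$, $\mathcal D=\mathbb R^N$ and $\|\bar\beta\|_*=\max\{|\bar\beta|,\ m|\bar\beta_d|\}$. Then $\varsigma=1$.

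By (13), ordinary least squares has $J=|\bar\beta|\to(1-\gamma)^{-1/2}$ and $\hat J\to(1-\gamma)^{1/2}$ in probability. With probability tending to one, its penalty therefore takes the least possible value $rm$, so it is the unique solution of Problem (1). Consequently,

$$
J(\hat\beta)-\bar Z_r\to\gamma(1-\gamma)^{-1/2}-rm>0
$$

in probability. □

*Proof of Theorem 5.* Let $\sigma=(1-s^{-1/2})/2$ and $J_*=\min_{\bar{\mathcal D}}J>0$. By (4), with probability tending to one, $\sigma|u|\le f(u)\le3|u|$ for all $u$. On this event, $Z_0\in[\sigma J_*,3J_*]$.

Fix $\eta>0$, and consider the deterministic targets $T_j=\sigma J_*(1+\eta^2)^{j/2}$, $j=0,1,\dots$, up to the first one that exceeds $3\bar\rho J_*$. Their number does not depend on $N$. By Theorem 2 and (3), with probability tending to one, every feasible $T_j$ satisfies

$$
1-\eta\le\Gamma(\hat\beta_{T_j})\le\frac s{s-1}+\eta.
$$

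Given $T\in[Z_0,\bar\rho Z_0]$, choose $T_j\in[T,T\sqrt{1+\eta^2}]$. Put $u=\Lambda\hat\beta_T$ and $u'=\Lambda\hat\beta_{T_j}$. If $u=u'$, there is nothing more to prove.

Otherwise, order the coefficient vectors first by $\|\cdot\|_*$ and then by the Euclidean norm. The vector $\hat\beta_{T_j}$ strictly precedes $\hat\beta_T$ in this order. By convexity, so does every point of the open segment between them. All these points must violate the target $T$.

Hence $f(u)=T$, and the derivative of $f^2$ at $u$ in the direction $u'-u$ is nonnegative. Since $f^2$ is a quadratic form,

$$
\sigma^2|u'-u|^2\le f(u'-u)^2\le f(u')^2-f(u)^2\le\eta^2T^2.
$$

Together with $T\le f(u')\le T\sqrt{1+\eta^2}$, this gives

$$
\Gamma(\hat\beta_{T_j})-\frac\eta\sigma\ \le\ \Gamma(\hat\beta_T)\ \le\ \sqrt{1+\eta^2}\;\Gamma(\hat\beta_{T_j})+\frac\eta\sigma.
$$

Taking $\eta$ small in terms of $\epsilon$ and $s$ completes the proof. □
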